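# When Distributive Laws and Commuting Conversions Can Be Normalized

Claude

*Autonomous unpublished manuscript*

Paulson has compared termination proofs for a function that moves conditionals out of the tests of other conditionals [9]. Its rewrite rule is a *commuting conversion*, and so is every distributive law. This paper determines which finite systems of first-order commuting conversions give every expression a normal form. The only obstacle is a pair of operations, possibly equal, that distribute over each other. Longer cycles do no harm. If there is no such pair, a function with nested recursion computes normal forms. If the system consists of distributive laws alone, then every order of rewriting terminates.

Monotone measure functions cannot prove this: they fail on a system of three laws. Each terminating system of distributive laws has a primitive recursive bound on its reductions, but these systems reach every level of Ackermann's function. The expense can be avoided. For every such system, a function without nested recursion finds a normal form whose depth is at most the size of the input.

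# 1 Commuting conversions

Boyer and Moore [1] normalize conditional expressions using the rule

$$If(If(u,v,w),y,z)\;\to\;If(u,\,If(v,y,z),\,If(w,y,z)).$$

The inner operation moves outwards with its test, and the outer operation is copied into each branch. The law $(v+w)\times y\to v\times y+w\times y$ does the same thing, except that there is no test. Rules of this shape occur as the permutative conversions of natural deduction [10], and as transformations in compilers. The question is what happens when they are combined freely.

Fix a finite set of *operations*. Each has a fixed number of argument positions, divided into *tests* and *branches*. Either kind may be absent. An *expression* is an atom or has the form $f(u_1,\dots,u_p;\,y_1,\dots,y_q)$, with the tests written first. There is no variable binding.

Write $t[x]_i$ for the result of replacing the $i$th argument of $t$ by $x$. The *conversion* $(f,i,g)$ is the rule

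$$t[\,g(\bar v;\,x_1,\dots,x_n)\,]_i\;\to\;g(\bar v;\;t[x_1]_i,\dots,t[x_n]_i),$$

where $t$ is any expression with outermost operation $f$. A *system* is a set of conversions, which may be applied to any subexpression. Position $i$ of an expression is *active* if a conversion $(f,i,g)$ of the system applies at the root. An expression is *normal* if no conversion applies anywhere in it. It *terminates* if it has no infinite reduction. A system terminates if all expressions do.

A system defines two relations on operations:

- $f\rhd g$, read "$f$ distributes over $g$", if it contains some $(f,i,g)$ where $i$ is a branch;
- $f\vdash g$ if it contains some $(f,i,g)$ where $i$ is a test.

The system has *mutual distribution* if $f\rhd g$ and $g\rhd f$ for some $f$ and $g$, possibly equal. Nothing is assumed about transitivity or longer cycles.

**Theorem 1.** For any system of conversions the following are equivalent:

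1. there is no mutual distribution;
2. the function *norm* of section 4 terminates on all inputs, returning a normal form;
3. every expression has a normal form.

Call a system *separated* if, whenever $g\vdash^* h$, there is no path $h\rhd g$ or $h\rhd f\rhd g$. Here $\vdash^*$ is the reflexive and transitive closure of $\vdash$. A *system of distributive laws* is one whose operations have no tests.

**Theorem 2.** Every separated system terminates. In particular, a system of distributive laws terminates if and only if it has no mutual distribution.

The rule for conditionals is separated because its relation $\rhd$ is empty. Theorems 3 and 4, in sections 5 and 6, concern the cost of normalization.

Several special cases are known. If $\rhd$ has no cycles at all, the recursive path ordering [4] proves the termination of a system of distributive laws. Zantema's distribution elimination [13] removes the laws for a distinguished operation under suitable hypotheses. If every operation has one branch and no test, the rules are semi-commutations $ab\to ba$ on strings [7], and the criterion follows by counting inversions. That count fails as soon as arguments are copied. To my knowledge the general criterion is new.

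# 2 Two obstacles

The necessity of the criterion is easy.

**Fact.** If there is mutual distribution, then some expression has no normal form.

**Proof.** Let $f\rhd g$ and $g\rhd f$. Consider the expressions built from $f$, $g$ and atoms in which every test is an atom. This class is closed under rewriting, and some member is not normal.

A step in the class uses a conversion $(h,i,h')$, where $i$ is a branch and $h,h'\in\{f,g\}$. It produces an occurrence of $h'$ all of whose branches begin with $h$. Also $h'\rhd h$: by assumption if $h\ne h'$, and by the conversion just used if $h=h'$. So the result of a step is never normal. Q.E.D.

The second obstacle concerns the method of proof. Paulson reports a measure for conditionals, credited to Shostak:

$$m(If(x,y,z))=m(x)\,(1+m(y)+m(z)).$$

In general a *monotone measure* takes values in a well-ordered set and interprets each operation by a function that is strictly increasing in every argument. Such a function is at least as large as each of its arguments. So replacing a subexpression by one of its arguments cannot increase the measure. Write $s\succeq t$ if $t$ is obtained from $s$ by such replacements.

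Now take three binary operations and the laws

$$\begin{aligned}
f(g(x,y),z)&\to g(f(x,z),f(y,z))\\
g(h(x,y),z)&\to h(g(x,z),g(y,z))\\
h(f(x,y),z)&\to f(h(x,z),h(y,z)).
\end{aligned}$$

They terminate by Theorem 2. Let $a$ be an atom, and put $G=g(a,a)$, $H=h(a,a)$ and $F=f(a,H)$. Then

$$\begin{aligned}
f(G,H)&\to g(F,F)\succeq g(H,F)\\
&\to h(g(a,F),g(a,F))\succeq h(F,G)\\
&\to f(h(a,G),h(H,G))\succeq f(G,H).
\end{aligned}$$

Hence no monotone measure decreases under all three laws. The same cycle excludes every simplification ordering, including the recursive path orderings.

# 3 Proving that rewriting terminates

Paulson's other proofs rest on a lemma: a conditional terminates if its branches do. Buchholz [2] treats path orderings in a similar style, using induction over a precedence on operations. There is no precedence here, so the induction must be over something else.

Consider $f(y_1,\dots,y_q)$ in a system of distributive laws. As it is rewritten, copies of $f$ sink and a region of other operations grows above them. An operation $g$ enters this region only if $f\rhd g$. Then $g\rhd f$ fails, so the region cannot look inside the expressions that begin with $f$. It treats them as atoms that occasionally produce more material. The region also contains *fewer operations* than the whole system, since $f$ is missing. This suggests induction on the set of operations available.

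The goal must be strengthened in two ways. First, tests can release further operations, so their ranks must be recorded. Second, atoms must be allowed to unfold, perhaps differently in different copies. Toyama's example [12] shows that such choices can destroy the termination of a general rewrite system. Building them into the hypothesis is related to Gramlich's treatment of modular termination [5].

**Ranks.** A *move* is a rewrite step or the passage from an expression to one of its arguments. A terminating expression has no infinite sequence of moves, since the rewrite steps of the sequence could be replayed inside the original expression. Only finitely many moves will be available from any expression. By König's lemma a terminating $t$ has a longest sequence of moves. Let $\rho(t)\ge1$ be the number of expressions in that sequence. Every move decreases $\rho$.

The *trunk* of an expression is the part reached from the root through branches alone. A *head* is an operation together with a tuple of terminating tests. Its *rank* is the largest value of $\rho$ on those tests, or 0 if there are none.

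A *bound* is a function $\beta$ from operations to $\mathbf N\cup\{\infty\}$ such that

$$f\vdash g\;\Rightarrow\;\beta(f)\le\beta(g). \tag{1}$$

It *allows* a head with operation $f$ if the rank of the head is less than $\beta(f)$. The pointwise ordering of bounds is well-founded because there are finitely many operations.

**Unfolding atoms.** Let $X$ be a set of new atoms, each with a positive integer *level*. A *$\beta$-expression over $X$* is an expression whose trunk consists of heads allowed by $\beta$ and atoms from $X$. Its tests are ordinary expressions, containing no new atoms.

An *unfolding* gives each $a\in X$ finitely many rules $a\to t$. Here $t$ must be a $\beta$-expression over $X$ whose new atoms have lower level than $a$.

The $\beta$-expressions are closed under conversions and unfolding rules. A step inside a test cannot increase the rank of its head. A conversion at a branch position only copies, moves or discards heads. A conversion $(f,i,g)$ at a test position does not increase the rank of the $f$-head. It brings onto the trunk a $g$-head of strictly smaller rank, which is allowed by (1).

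For the rest of this section assume that the system is separated. The strengthened goal is

> $P(\beta)$: for every $X$ and every unfolding, all $\beta$-expressions over $X$ terminate under the conversions and the unfolding rules together.

It is proved by induction on $\beta$. Assume $P(\gamma)$ for all bounds $\gamma<\beta$, and fix $X$ and an unfolding.

**Lemma.** If $\beta$ allows the head with operation $f$ and tests $\bar u$, and $\bar y$ are terminating $\beta$-expressions over $X$, then $f(\bar u;\bar y)$ terminates.

**Proof.** Let $r$ be the rank of the head. Define

$$U=\{h : f\rhd g\vdash^* h\text{ for some }g\},\qquad V=\{h : f\vdash^+h\},$$

where $\vdash^+$ is the transitive closure. Put

$$\gamma(h)=\begin{cases}\beta(h)&\text{if }h\in U\\ \min(\beta(h),r)&\text{if }h\in V\setminus U\\ 0&\text{otherwise.}\end{cases}$$

Both $U$ and $V$ are closed under $\vdash$, so $\gamma$ satisfies (1). Clearly $\gamma\le\beta$. Separation forbids $g\vdash^*f\rhd g$, so $f\notin U$. Therefore $\gamma(f)\le r<\beta(f)$, and $\gamma<\beta$.

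Introduce a new atom $\langle s\rangle$ for each expression $s=f(\bar u';\bar y')$ whose head has rank at most $r$ and whose branches are terminating $\beta$-expressions over $X$. Its level is one more than the sum of $\rho$ over all the arguments of $s$. Call this set of atoms $X'$. For each rewrite step from $s$, give $\langle s\rangle$ an unfolding rule as follows.

- A step $s\to s'$ inside an argument gives the rule $\langle s\rangle\to\langle s'\rangle$.
- A conversion at the root, where argument $i$ is $g(\bar v;x_1,\dots,x_n)$, gives the rule
$$\langle s\rangle\to g(\bar v;\,\langle s[x_1]_i\rangle,\dots,\langle s[x_n]_i\rangle).$$

Each atom on the right is obtained by making one move in one argument of $s$. So it belongs to $X'$ and has lower level.

We must check that $\gamma$ allows the $g$-head in the second rule. If $i$ is a branch then $g\in U$, and the head was already allowed by $\beta$. If $i$ is a test then $g\in V$, and the head has rank less than $r$, where $r<\beta(f)\le\beta(g)$. So these rules form an unfolding for $\gamma$.

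Erasing the angle brackets turns a $\gamma$-expression over $X'$ into a $\beta$-expression over $X$. Every step of the erased expression comes from a step of the bracketed one. Indeed, a step within a pair of brackets is an unfolding rule, and a conversion whose two operations lie outside the brackets is still available.

The only other possibility is a conversion between an operation $h$ on the trunk and the $f$ at the top of a bracketed branch. This requires $h\rhd f$. It also requires $\gamma(h)>0$, so $h\in U\cup V$. If $h\in U$ then $g\vdash^*h\rhd f\rhd g$ for some $g$. If $h\in V$ then $f\vdash^*h\rhd f$. Separation forbids both.

An infinite reduction of $f(\bar u;\bar y)$ would therefore give an infinite reduction of the atom $\langle f(\bar u;\bar y)\rangle$, contradicting $P(\gamma)$. Q.E.D.

To finish $P(\beta)$, show by induction on $n$ that a $\beta$-expression terminates if its new atoms have level at most $n$. Use an inner structural induction along the trunk. The Lemma handles a compound expression. An atom terminates because all its reducts are covered by the hypothesis for $n-1$.

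**Proof of Theorem 2.** Use induction on the size of an ordinary expression. Its tests terminate by the induction hypothesis. Treat the atoms on its trunk as new atoms having no unfolding rules, and apply $P(\beta)$ with $\beta$ constantly $\infty$.

If $\vdash$ is empty, separation says exactly that there is no mutual distribution. The converse for distributive laws is the Fact of section 2. Q.E.D.

# 4 Normalizing by nested recursion

When test and branch conversions are mixed, the absence of mutual distribution does not ensure that all reductions terminate. Let $L$ have one test and one branch, and let $K$ have two branches. Take the conversions

$$\begin{aligned}
L(K(v,w);y)&\to K(L(v;y),L(w;y))\\
K(L(u;y),z)&\to L(u;K(y,z))\\
K(y,L(u;z))&\to L(u;K(y,z)).
\end{aligned}$$

Abbreviate $L(K(a,a);y)$ by $Sy$ and $L(a;y)$ by $Ty$. Then

$$SSz\;\to\;K(TSz,TSz)\;\to^*\;TT\,K(Sz,Sz)\;\to^*\;TTSS\,K(z,z),$$

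and the reduction can be repeated forever.

The trouble is that $Sz$ was copied before it was normalized. The remedy is nested recursion, like that of Paulson's function $norm_2$. The following program is written in an informal ML. The function *make* expects an expression whose arguments are already normal.

**fun** $norm(a)=a$, for an atom $a$
$\quad\mid\ norm(f(t_1,\dots,t_n))=make(f(norm(t_1),\dots,norm(t_n)))$;

**fun** $make(t)=$ **if** no position of $t$ is active **then** $t$
$\quad$ **else let** $i$ be an active position, with argument $g(\bar v;x_1,\dots,x_n)$
$\quad$ **in** $make(\,g(\bar v;\ make(t[x_1]_i),\dots,make(t[x_n]_i))\,)$;

The choice of $i$ is arbitrary. As with $norm_2$, the outer call is justified by the results of the inner calls. So termination and correctness are proved together.

Assume that there is no mutual distribution. Call a compound expression *ready* if its arguments are normal. Call an expression *quiet* if every operation on its trunk has normal tests and no active test position. Normal expressions are quiet.

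A step from a quiet expression must be a branch conversion on the trunk. It changes no test, so its result is quiet. The branch conversions, taken alone, form a separated system. By Theorem 2 every quiet expression terminates.

**Fact.** If $t$ is ready and quiet, then $make(t)$ terminates and returns a normal form of $t$.

**Proof.** By induction on $\rho(t)$. If no position is active then $t$ is normal. Otherwise $t$ rewrites to $g(\bar v;t[x_1]_i,\dots,t[x_n]_i)$. Each $t[x_j]_i$ is ready and quiet, and is reached from $t$ by two moves. By the induction hypothesis the inner calls return normal forms $w_1,\dots,w_n$.

Now $g(\bar v;\bar w)$ is reached from $t$ by at least one rewrite step, so it is quiet and has smaller $\rho$. It is also ready. The induction hypothesis applies to the outer call. Q.E.D.

**Lemma.** If $t$ is ready, then $make(t)$ terminates and returns a normal form of $t$.

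**Proof.** By induction on the size of $t$. If no position is active then $t$ is normal. Otherwise each $t[x_j]_i$ is ready and smaller than $t$, so the inner calls return normal forms $w_j$.

The argument $g(\bar v;\bar x)$ of $t$ was normal. Hence the tests $\bar v$ are normal and none of them makes a position of $g$ active. Therefore $g(\bar v;\bar w)$ is ready and quiet. It is a reduct of $t$, and the Fact handles the outer call. Q.E.D.

**Proof of Theorem 1.** The Lemma and structural induction show that 1 implies 2. Clearly 2 implies 3. Section 2 shows that 3 implies 1. Q.E.D.

# 5 Removing the nested call

Paulson obtains from his proofs a normalizer whose termination is evident. There is one here too, under a slightly stronger assumption than that of Theorem 1. Call a system *irreversible* if it contains no conversion $(f,i,g)$ with $g\rhd f$. Every separated system is irreversible. So is every terminating system of distributive laws.

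Choose the active position by a contest. Scan the active positions from left to right, considering the outermost operations of their arguments. The first position is the initial *winner*. If the current winner has operation $h$ and the next position has operation $h'$, then the next position takes over exactly when $h\rhd h'$.

**fun** $make_1(t)=$ **if** no position of $t$ is active **then** $t$
$\quad$ **else let** $i$ be the final winner, with argument $g(\bar v;x_1,\dots,x_n)$
$\quad$ **in** $g(\bar v;\ make_1(t[x_1]_i),\dots,make_1(t[x_n]_i))$;

Define $norm_1$ like *norm*, using $make_1$. Both functions are total, since each recursive call has a smaller argument. The idea is the familiar one behind the merging proof of Rédei's theorem on tournaments [11]: merging does not require a transitive comparison.

Let atoms have depth 0, and let each operation add one to the depth.

**Theorem 3.** In an irreversible system, $norm_1(t)$ is a normal form of $t$. Its depth is at most the number of occurrences of operations in $t$.

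**Proof.** Let $t$ be ready, with outermost operation $f$. We show by induction on size that $make_1(t)$ is normal. It is clearly a reduct of $t$, and the case with no active position is trivial.

Let position $i$ win, with argument $g(\bar v;\bar x)$. This argument is normal, so its tests cause no difficulty. The recursive calls return normal expressions. It remains to show that branch $j$ of the resulting $g$ is not active.

The outermost operation of $make_1(t[x_j]_i)$ is determined by a new contest, in which only position $i$ has changed. There are four possibilities.

- No position is active. The operation is $f$, and $g\rhd f$ fails by irreversibility.
- The winner lies before $i$. It is the position from which $i$ took over in the old contest. Its operation $h$ satisfies $h\rhd g$, so $g\rhd h$ fails.
- The winner lies after $i$. It did not take over from $i$ in the old contest, so $g\rhd h$ fails for its operation $h$.
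- The winner is $i$. The operation is the outermost one of $x_j$, which already stood in branch $j$ of the normal expression $g(\bar v;\bar x)$.

In each case the branch is not active. Structural induction now shows that $norm_1$ returns normal forms.

By another induction on size, the depth of $make_1(f(t_1,\dots,t_n))$ is at most one more than the sum of the depths of the $t_i$. Each recursive call adds one level to the result and reduces that sum by at least one, while the tests $\bar v$ are shallower than the argument they came from. The bound for $norm_1$ follows by structural induction. Q.E.D.

# 6 The termination proof revisited

Theorem 3 describes one good order of rewriting. Normal forms need not be unique, and other orders can be much worse. Let $A$ be Ackermann's function: $A(0,N)=N+1$, and $A(k+1,N)$ is the result of applying $A(k,\cdot)$ to 1 a total of $N+1$ times.

**Theorem 4.**

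1. For each terminating system of distributive laws, the length of a reduction is bounded by a primitive recursive function of the size of its first expression.
2. For each $k$ there is a terminating system $R_k$ of distributive laws on $3k+1$ binary operations with the following property. For every $N\ge1$, some expression with $5k+N$ occurrences of operations has a normal form with at least $A(k,N)$ occurrences of atoms.

Part 1 comes from counting the moves in section 3. Let $b\ge1$ bound the number of arguments of any operation, and define

$$\begin{aligned}
M_0(r)&=r\\
M_{k+1}(0)&=0\\
M_{k+1}(r+1)&=1+M_{k+1}(r)+M_k(1+b\,M_{k+1}(r)).
\end{aligned}$$

Each $M_k$ is primitive recursive.

Without tests, a bound simply specifies a set of allowed operations. Call an unfolding *flat* if each right side is an atom or an operation applied to atoms. The unfolding constructed in section 3 is flat.

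**Lemma.** Suppose that at most $k$ operations are allowed and the unfolding is flat. Then an atom $a$ of level at most $r$ has $\rho(a)\le M_k(r)$.

**Proof.** By induction on $k$, and within that on $r$. If $k=0$ then every move lowers the level. There are no atoms of level 0.

Suppose that at most $k+1$ operations are allowed and that $a$ has level at most $r+1$. Put $m=M_{k+1}(r)$. The first move leads either to an atom with $\rho\le m$, or to an expression $s=f(a_1,\dots,a_n)$ with every $\rho(a_i)\le m$. Only the second case needs attention.

In the construction of section 3, the atom $\langle s\rangle$ has level at most $1+bm$, and $\gamma$ allows at most $k$ operations. A sequence of moves from $s$ is matched by moves from $\langle s\rangle$, unless it passes from a bracketed expression into one of its arguments. Before that point it contains at most $M_k(1+bm)$ expressions, by the hypothesis for $k$. The argument entered is reachable by moves from some $a_i$, so the remainder contains at most $m$ expressions. Hence $\rho(a)\le1+M_k(1+bm)+m$. Q.E.D.

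An expression of depth $d$ is a reduct of an atom of level $d+1$ under a flat unfolding: introduce one atom for each subexpression. So if there are $k$ operations, its reductions have fewer than $M_k(d+1)$ steps. This proves part 1.

# 7 Distributive laws that reach Ackermann's function

In this section all operations are binary and have no tests. Whenever $f\rhd g$ is stipulated, the laws for both arguments of $f$ are included.

A *pattern* is an expression whose leaves are holes, written $\square$. An expression *begins with* a pattern if it results from filling the holes. Let $C\cdot D$ be the pattern obtained by placing $D$ in every hole of $C$, and let $D^N$ be the $N$-fold product. An *$f$-tree* is a pattern using only $f$. An expression that begins with an $f$-tree having $N$ holes also begins with one having any smaller positive number of holes. Every expression begins with the $f$-tree $\square$.

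**Fact.** Suppose that $e\rhd f$, and that both $e$ and $f$ distribute over every operation of $D$. If $t$ begins with an $f$-tree having $N$ holes and $s$ begins with $D$, then $e(t,s)$ rewrites to an expression that begins with $D^N$.

**Proof.** First let $h$ be any operation that distributes over all the operations of patterns $C$ and $C'$. If $x$ begins with $C$ and $y$ with $C'$, then $h(x,y)$ rewrites to an expression beginning with $C\cdot C'$. Simply move $h$ down through $C$, and then move each copy down through $C'$.

Taking $h=e$ turns $e(t,s)$ into an $f$-tree whose $N$ holes are filled by expressions beginning with $D$. Now take $h=f$ and use induction on this tree. If its two subtrees yield $D^i$ and $D^j$, then the whole yields $D^{i+j}$. Q.E.D.

The system $R_0$ has one operation $g$ and no laws. To obtain $R_{k+1}$ from $R_k$, add three new operations $m$, $p$, $e$ and the following laws:

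- $g\rhd m$ and $m\rhd p$;
- $p$ distributes over every operation of $R_k$;
- $e$ distributes over $m$, $p$ and every operation of $R_k$.

There is no mutual distribution, so each $R_k$ terminates. There is however a cycle $g\rhd m\rhd p\rhd g$. It allows a number represented by a $g$-tree to control the copying of a pattern that itself contains $g$.

Define patterns $P_k$, each with one distinguished hole $\Diamond$:

$$P_0=g(\Diamond,\square),\qquad P_{k+1}=e\bigl(e(e(\Diamond,\,m(\square,\square)),\,p(\square,\square)),\;P_k\bigr).$$

In the second equation $m$, $p$, $e$ are the new operations of $R_{k+1}$, and all the holes of $P_k$ become ordinary holes. The pattern $P_k$ has $5k+1$ occurrences of operations.

**Lemma.** Fill the distinguished hole of $P_k$ with an expression that begins with a $g$-tree having $N$ holes. Fill the other holes arbitrarily. Using the laws of $R_k$, the result rewrites to an expression that begins with a $g$-tree having $A(k,N)$ holes.

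**Proof.** By induction on $k$. For $k=0$ no rewriting is needed. For $k+1$, apply the Fact to the three occurrences of $e$, from the inside outwards.

The first application has $f=g$ and $D=m(\square,\square)$. It yields an $m$-tree with $2^N\ge N+1$ holes. The second has $f=m$ and $D=p(\square,\square)$. It yields a $p$-tree with at least $N+1$ holes. The third has $f=p$ and $D=P_k$, and uses exactly $N+1$ holes. It yields an expression beginning with $(P_k)^{N+1}$.

Following the distinguished holes, we find $N+1$ nested copies of $P_k$. The innermost distinguished hole contains some expression, which begins with the $g$-tree $\square$. Apply the induction hypothesis $N+1$ times, from the inside outwards. Each application changes the number of holes by the function $A(k,\cdot)$. Starting from 1, this gives $A(k+1,N)$. Q.E.D.

To prove part 2 of Theorem 4, place a $g$-tree with $N$ holes in the distinguished hole of $P_k$, and fill all holes with atoms. This expression has $5k+N$ occurrences of operations. By the Lemma it has a reduct with at least $A(k,N)$ occurrences of atoms. No step reduces that number, so any normal form of the reduct will do. Q.E.D.

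By Theorem 3, the same expression also has a normal form with at most $2^{5k+N}$ occurrences of atoms.

A step can at most double the number of atoms. The reduction above therefore has at least $\log_2(A(k,N)/(5k+N+1))$ steps. Every primitive recursive function is eventually dominated by some $A(k,\cdot)$. Hence no primitive recursive function eventually bounds the reductions of all terminating systems of distributive laws. Hofbauer [6] found the same range of growth for the systems handled by multiset path orderings. Here it arises from distributive laws alone.

# 8 Conclusions

Whether a system of commuting conversions gives every expression a normal form can be decided by inspecting its rules two at a time. For distributive laws the same inspection decides termination.

For conditional expressions, a monotone measure and an inductive lemma are alternative proofs. For distributive laws in general the lemma survives and the monotone measure does not. Some strength of induction is also essential. By Parsons' theorem [8], arithmetic with induction restricted to $\Sigma_1$ formulas proves the totality of primitive recursive functions only. Section 7 therefore shows that this theory cannot prove the uniform statement that, for every system of distributive laws without mutual distribution, the reductions of each expression have bounded length.

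One question is left open: to decide whether *all* reductions terminate when test and branch conversions are mixed. Section 4 shows that the absence of mutual distribution is not sufficient. Separation is sufficient but not necessary. For example, the rules

$$L(K(v);y)\to K(L(v;y)),\qquad K(L(u;y))\to L(u;K(y)),$$

where $K$ now has a single branch, are not separated. They do terminate. Count, over all occurrences of $K$, the test positions lying above them. The first rule reduces this count. The second preserves it, and terminates on its own by Theorem 2.

# References

[1] R. S. Boyer and J S. Moore. *A Computational Logic*. Academic Press, 1979.

[2] W. Buchholz. Proof-theoretic analysis of termination proofs. *Annals of Pure and Applied Logic* 75 (1995), 57–65.

[3] P. Dehornoy. *Braids and Self-Distributivity*. Birkhäuser, 2000. (The theory of an operation that distributes over itself, the simplest case excluded by Theorem 1.)

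[4] N. Dershowitz. Orderings for term-rewriting systems. *Theoretical Computer Science* 17 (1982), 279–301.

[5] B. Gramlich. Generalized sufficient conditions for modular termination of rewriting. *Applicable Algebra in Engineering, Communication and Computing* 5 (1994), 131–158.

[6] D. Hofbauer. Termination proofs by multiset path orderings imply primitive recursive derivation lengths. *Theoretical Computer Science* 105 (1992), 129–140.

[7] Y. Métivier and E. Ochmański. On lexicographic semi-commutations. *Information Processing Letters* 26 (1987), 55–59.

[8] C. Parsons. On a number theoretic choice schema and its relation to induction. In *Intuitionism and Proof Theory*, North-Holland, 1970, 459–473.

[9] L. C. Paulson. Proving termination of normalization functions for conditional expressions. *Journal of Automated Reasoning* 2 (1986), 63–74. arXiv:cs/9301103.

[10] D. Prawitz. Ideas and results in proof theory. In *Proceedings of the Second Scandinavian Logic Symposium*, North-Holland, 1971, 235–307.

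[11] L. Rédei. Ein kombinatorischer Satz. *Acta Litterarum ac Scientiarum (Szeged)* 7 (1934), 39–43.

[12] Y. Toyama. Counterexamples to termination for the direct sum of term rewriting systems. *Information Processing Letters* 25 (1987), 141–143.

[13] H. Zantema. Termination of term rewriting: interpretation and type elimination. *Journal of Symbolic Computation* 17 (1994), 23–50.
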